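# Optimal Ensemble Size for Handling Singular Covariance Matrices with Sub-Gaussian Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular $d\times d$ covariance matrix can be regularized, or given an approximate inverse, by averaging over $k$-dimensional random projections. We determine how many projections with independent sub-Gaussian entries are needed to reach relative Monte Carlo error $\epsilon$ in expected spectral norm. For the covariance approximator and any spectrum, of effective rank $r$, the order is $d/(k\epsilon^2)+d\log d/(k(k+r)\epsilon)$. At constant accuracy, no ensemble chosen independently of the matrix does better. This corrects a published $\mathcal O(d)$ bound and identifies exactly when that order is attainable. For the inverse approximator, we extend the known result for Gaussian projections to sub-Gaussian ones, at the optimal order $d/(k\epsilon^2)$. A bounded condition number is replaced by a condition that admits spikes and power-law spectra. Discrete projections are covered once nearly singular terms are discarded.

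*Keywords:* Singular covariance; precision matrix; sub-Gaussian random projections; Monte Carlo error; lower bounds.

## 1. Introduction

A covariance matrix estimated from fewer observations than features is singular. Marzetta, Tucci and Simon [10] proposed to repair it by compressing it to a low dimension, inverting there if required, mapping back, and averaging over the compression. Finite ensembles of this kind are used in discriminant analysis [4] and in continuous optimization [7], where their size determines the computational cost.

Let $d\ge2$, and let $M\neq0$ be a $d\times d$ positive semi-definite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, rank $\rho$, and effective rank $r=\mathrm{Tr}(M)/\lambda_1$. Let $1\le k\le d$, and let $R$ be a $k\times d$ matrix with independent entries satisfying
$$\mathrm ER_{ab}=0,\qquad \mathrm ER_{ab}^2=1,\qquad \mathrm E\exp(R_{ab}^2/K^2)\le2 .$$
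With $R_1,\dots,R_m$ independent copies of $R$, the two approximators and their finite versions are
$$\mathrm{cov}_k^\pm(M)=\mathrm E[R^T(RMR^T)^{\pm1}R],\qquad \widehat{\mathrm{cov}}_k^\pm(M)=\frac1m\sum_{i=1}^mR_i^T(R_iMR_i^T)^{\pm1}R_i. \tag{1.1}$$
We omit the superscript $+$. Given $\epsilon\in(0,1)$, we ask for which $m$ the relative error
$$\mathcal E^\pm(M)=\frac{\mathrm E\|\widehat{\mathrm{cov}}_k^\pm(M)-\mathrm{cov}_k^\pm(M)\|}{\|\mathrm{cov}_k^\pm(M)\|} \tag{1.2}$$
is at most $\epsilon$. The normalization of the variance does not affect this ratio.

### 1.1. *Context and Summary of Main Results*

The Ahlswede–Winter inequality [1] gives an estimate of $m=\mathcal O(d\log d)$ for the covariance approximator, and experiments suggested that $\mathcal O(d)$ is enough [7]. The closest work to ours is by Kabán [6], following [5] and building on Youssef [16]. For Gaussian $R$, fixed $k$ and $\rho$, and bounded $\kappa=\lambda_1/\lambda_\rho$, Theorems 4.1 and 5.1 of [6] assert that $m=\mathcal O(d/\epsilon^{2+s})$ suffices for every $s>0$. The inverse case also assumes $\rho-k+1>a\log(d-\rho)+a$ for a constant $a$. Non-Gaussian projections are left there as an open problem.

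Zhivotovskiy [17] later obtained logarithm-free bounds for sums of positive semi-definite matrices with sub-exponential quadratic forms. That hypothesis fails for the Gaussian terms in (1.1), and the bounds do not capture the gain from increasing $k$. For a ridge-regularized inverse with Gaussian $R$, Romanov, Zhang and Pilanci [12, Theorem 7] obtain $m=\mathcal O(d\log d/(k\epsilon^2))$, in a preconditioned norm. Non-Gaussian projections appear in [3,9], which study means and deterministic equivalents of a single term.

Our results, stated formally in Theorems 4.1, 4.2 and 5.1, are as follows.

- For every spectrum and every $k\le d/2$, the ensemble size that ensures $\mathcal E(M)\le\epsilon$ for all choices of eigenvectors has order
$$\frac{d}{k\epsilon^2}+\frac{d\log d}{k(k+r)\,\epsilon}. \tag{1.3}$$
At fixed $\epsilon$, this is $\mathcal O(d)$ if and only if $k(k+r)=\Omega(\log d)$. In particular, Theorem 4.1 of [6] does not hold as stated; Section 6 gives a direct counterexample.
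- At constant accuracy, the order (1.3) is necessary for every ensemble chosen independently of $M$, including weighted, dependent and deterministic ones.
- For the inverse, order $d/(k\epsilon^2)$ is necessary and sufficient under a logarithmic rank condition, whenever a spectral tail ratio $\theta$ is bounded. This covers the setting of [6, Theorem 5.1], as well as spectra with unbounded $\kappa$. Entries with bounded densities need no change to (1.1). For other entries we discard nearly singular terms.

Throughout, $c,C$ and their indexed versions are positive constants depending only on $K$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $|Y|_p=(\mathrm E|Y|^p)^{1/p}$, and $\xi_1,\dots,\xi_k\in\mathbb R^d$ for the rows of $R$. We also set
$$A=RMR^T,\qquad t_j=\sum_{i>j}\lambda_i,\qquad \delta_m=\sqrt{\frac d{km}}+\frac d{km}.$$

## 2. Tools

We first recall two published results. We then give a concentration bound for functions of the rows of $R$, and lower bounds on the smallest eigenvalue of $A$.

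### 2.1. *Specific results from random matrix theory*

**Theorem 2.1 (Hanson–Wright inequality [13]).** *Let $\xi$ have independent coordinates satisfying the assumptions on $R_{ab}$. For every matrix $B$ and $x>0$,*
$$\Pr\{|\xi^TB\xi-\mathrm{Tr}B|>x\}\le2\exp\big(-c\min\{x^2/\|B\|_F^2,\ x/\|B\|\}\big).$$

**Theorem 2.2 ([14]).** *Let $\xi$ have independent coordinates with densities bounded by $K$. If $U$ has $\ell$ orthonormal columns, then $U^T\xi$ has a density bounded by $C^\ell$.*

We use three standard consequences of Theorem 2.1. Let $R'$ consist of $n$ rows of $R$, and let $B\succeq0$. Apply the theorem to $yy^T\otimes B$, with $y$ in a $1/4$-net of the sphere of size at most $9^n$. With probability at least $1-2e^{-x}$,
$$\|R'BR'^T-\mathrm{Tr}(B)I_n\|\le C\Big(\sqrt{(n+x)\|B\|\mathrm{Tr}B}+(n+x)\|B\|\Big). \tag{2.1}$$
By integration, for $p\ge1$,
$$\big|\,\|R'BR'^T\|\,\big|_p\le C\big(\mathrm{Tr}B+(n+p)\|B\|\big). \tag{2.2}$$
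For a unit vector $v$, the $L^p$ norms of $\|R\|^2$, $\|Rv\|^2$ and $\langle\xi_j,v\rangle^2$ are therefore at most $C(d+p)$, $C(k+p)$ and $Cp$ respectively.

Finally, apply the same argument to $I_k\otimes yy^T$. For a fixed subspace of dimension at most $\max\{1,ck\}$, with probability at least $1-2e^{-ck}$,
$$\tfrac k2\|y\|^2\le\|Ry\|^2\le2k\|y\|^2\quad\text{for all $y$ in the subspace.} \tag{2.3}$$

### 2.2. *Functions with small row influence*

**Definition 2.1.** A function $Z$ of $R$ has *row influence at most $\sigma$* if the following holds for each $j$. There is a function $Z_j$ of the other rows such that, for all values of those rows,
$$(\mathrm E_{\xi_j}|Z-Z_j|^p)^{1/p}\le\sigma p\qquad\text{for all }p\ge1.$$

The next lemma is a known sub-exponential form of the bounded difference inequality; see [11].

**Lemma 2.1.** *If $Z$ is bounded and has row influence at most $\sigma$, then $\mathrm Ee^{s(Z-\mathrm EZ)}\le e^{Ck\sigma^2s^2}$ for $|s|\le c/\sigma$.*

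**Proof.** The martingale differences $D_j=\mathrm E[Z-\mathrm E_{\xi_j}Z\mid\xi_1,\dots,\xi_j]$ sum to $Z-\mathrm EZ$. By Jensen's inequality, their $p$-th absolute moments given $\xi_1,\dots,\xi_{j-1}$ are at most $(2\sigma p)^p$. Expanding the exponential bounds the conditional mean of $e^{sD_j}$ by $1+C\sigma^2s^2$. Iterate over $j$. □

### 2.3. *Lower bounds on the smallest eigenvalue*

Fix an integer $\ell\ge8$ with $k+2\ell<\rho$, and put $t=t_{k+2\ell}$. Let $P_V$ denote the orthogonal projection onto $V$.

**Lemma 2.2.** *There is $c_1\in(0,1/4]$ with the following property. Let $V$ be a fixed subspace of codimension at most $k+\ell$, let $R'$ consist of $n\le c_1\ell$ rows of $R$, and put $\mu=\lambda_{\min}(R'M^{1/2}P_VM^{1/2}R'^T)$. Then*
$$\Pr\{\mu<t/2\}\le2e^{-c_1\ell}.$$
*If the entries have densities bounded by $K$, then also $|1/\mu|_{\ell/8}\le C/t$.*

**Proof.** The matrix $B=M^{1/2}P_VM^{1/2}$ differs from $M$ by a matrix of rank at most $k+\ell$. By Weyl's inequality, $\sum_{i>\ell}\lambda_i(B)\ge t$. It follows that $\sum_i\min\{\lambda_i(B),t/\ell\}\ge t$: use the first $\ell$ terms if $\lambda_\ell(B)\ge t/\ell$, and the remaining terms otherwise.

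Hence $B\succeq B'\succeq0$ for some $B'$ with $\mathrm{Tr}B'=t$ and $\|B'\|\le t/\ell$. For small $c_1$, the first claim follows from (2.1) applied to $B'$ with $x=c_1\ell$.

A vector in $[0,1]^d$ with coordinate sum $\ell$ is a convex combination of zero-one vectors with $\ell$ ones. Thus $B'$ is a convex combination of matrices $(t/\ell)UU^T$, where $U$ has $\ell$ orthonormal columns. The map $B\mapsto1/\lambda_{\min}(R'BR'^T)$ is convex and non-increasing. It therefore suffices to prove $|\ell/\lambda_{\min}(QQ^T)|_{\ell/8}\le C$ for $Q=R'U$.

Let $0<s<1$. For a unit vector $y$, Theorem 2.2 applied to $y\otimes U$ gives $\Pr\{\|Q^Ty\|\le2s\sqrt\ell\}\le(Cs)^\ell$. By (2.2) and Markov's inequality, $\Pr\{\|Q\|>\sqrt\ell/s\}\le(Cs^2)^{\ell/4}$. A union bound over an $s^2$-net gives
$$\Pr\{\lambda_{\min}(QQ^T)\le s^2\ell\}\le(Cs^2)^{\ell/4}+(3/s^2)^{n}(Cs)^\ell\le(C's^2)^{\ell/4}.$$
Integrating this tail proves the claim. □

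**Lemma 2.3.** *If $\ell\ge C\log(2k)$, then*
$$\Pr\Big\{\lambda_{\min}(A)\le\frac{c_3\ell t}{k+\ell}\Big\}\le e^{-c_2\ell}.$$
*If the entries have densities bounded by $K$, then also $\big|\,\|A^{-1}\|\,\big|_{\ell/8}\le C(k+\ell)/(\ell t)$.*

**Proof.** We use a block analogue of the negative second moment identity [15]. Partition the rows into $N\le\min\{k,\,C(k+\ell)/\ell\}$ blocks $J$ of size at most $c_1\ell$. Let $\mu_J$ be the variable in Lemma 2.2 for $R'=R_J$ and $V=\ker(R_{J^c}M^{1/2})$. This subspace is independent of $R_J$. For $y\in\mathbb R^k$,
$$y^TAy\ge\|P_VM^{1/2}R^Ty\|^2=\|P_VM^{1/2}R_J^Ty_J\|^2\ge\mu_J\|y_J\|^2 .$$
Consequently $1/\lambda_{\min}(A)\le\sum_J1/\mu_J$. The two claims follow from Lemma 2.2, by a union bound and by Minkowski's inequality respectively. □

## 3. Reductions for $\widehat{\mathrm{cov}}_k^\pm$

Both generic terms have the form $X=R^THR$, where $H\succeq0$ is a function of $R$. Write
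$$\gamma=\|H\|,\qquad\Sigma=\mathrm EX,\qquad\widehat\Sigma=\frac1m\sum_{i=1}^mX_i .$$
For Gaussian $R$, one can diagonalize $M$ and split $R$ into independent blocks [6]. Without rotation invariance these blocks are dependent. Instead, we replace each quadratic form $v^TXv$ by a bounded surrogate of small row influence.

**Lemma 3.1 (Upper bounds from surrogates).** *Let $\alpha\ge1$, $b>0$ and $|\gamma|_4\le b$. Suppose that for every unit vector $v$ there is a function $Z\in[0,kb]$ of $R$, with row influence at most $\alpha b$, such that*
$$\Pr\{Z\ne v^TXv\ \text{ or }\ \gamma>b\}\le10e^{-k/\alpha}. \tag{3.1}$$
*Then, for every $\beta\ge b$,*
$$\mathrm E\|\widehat\Sigma-\Sigma\|\le C\alpha\Big(b\sqrt{\frac{kd}m}+\frac{\beta d}m\Big)+Cd\,|\gamma\mathbf 1_{\gamma>\beta}|_2 . \tag{3.2}$$

**Proof.** Put $X'=X\mathbf 1_{\gamma\le\beta}$. Replacing $X$ by $X'$ changes the expected error by at most $2\mathrm E[\|R\|^2\gamma\mathbf 1_{\gamma>\beta}]$. By Cauchy–Schwarz, this is bounded by the last term of (3.2).

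Fix $v$, let $\mathcal B$ be the event in (3.1), and write $v^TX'v=Z+Y$. Since $Y$ vanishes outside $\mathcal B$,
$$|Y|\le(\min\{\gamma,\beta\}+b)\,U,\qquad U=(\|Rv\|^2+k)\mathbf 1_{\mathcal B}.$$
By (2.2), Cauchy–Schwarz and $e^{-x}\le1/x$,
$$|U|_p\le C(k+p)e^{-k/(2\alpha p)}\le C\alpha p .$$
Hence, for integers $p\ge2$,
$$\mathrm E|Y|^p\le(2\beta)^{p-2}\,|\gamma+b|_4^2\,|U|_{2p}^p\le b^2\beta^{p-2}(C\alpha p)^p .$$
Expanding the exponential gives $\mathrm Ee^{s(Y-\mathrm EY)}\le e^{C\alpha^2b^2s^2}$ for $|s|\le c/(\alpha\beta)$. Combining this with Lemma 2.1 by Cauchy–Schwarz,
$$\mathrm E\exp\big(s\,v^T(X'-\mathrm EX')v\big)\le e^{C\alpha^2kb^2s^2},\qquad|s|\le c/(\alpha\beta).$$

The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. For $0<s\le c/(\alpha\beta)$, it follows that
$$\mathrm E\Big\|\sum_i(X_i'-\mathrm EX')\Big\|\le\frac{2\log(2\cdot9^d)}s+Cm\alpha^2kb^2s .$$
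Optimizing over $s$ proves (3.2). □

**Lemma 3.2 (Lower bounds from single terms).** *Let $X$ be integrable and let $u$ be a unit vector. Then*
$$\mathrm E\|\widehat\Sigma-\Sigma\|\ge\max\Big\{\frac1{2m}\mathrm E\max_i\|X_i-\Sigma\|,\ \frac c{\sqrt m}\mathrm E\|(X-\Sigma)u\|\Big\}, \tag{3.3}$$
$$\mathrm E\|\widehat\Sigma-\Sigma\|\ge\frac{c\,\delta_m}d\sum_{j>k}\lambda_j(\Sigma). \tag{3.4}$$

**Proof.** For independent centred vectors $Y_i$ and independent random signs $\varepsilon_i$, symmetrization gives $2\mathrm E\|\sum Y_i\|\ge\mathrm E\|\sum\varepsilon_iY_i\|$. In any norm, the average over the signs is at least $\max_i\|Y_i\|$. In a Euclidean norm, the Khintchine–Kahane inequality [8] shows that it is at least
$$c\Big(\sum_i\|Y_i\|^2\Big)^{1/2}\ge cm^{-1/2}\sum_i\|Y_i\|.$$
This proves (3.3). Applied to the Frobenius norm, it also gives $\mathrm E\|\widehat\Sigma-\Sigma\|\ge c(md)^{-1/2}\mathrm E\|X-\Sigma\|_F$.

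Let $\Pi$ project onto the row space of $R$. Since $\Pi X=X$ and $\Pi$ has rank at most $k$,
$$\mathrm E\,\mathrm{Tr}[\Pi(X-\Sigma)]=\mathrm{Tr}\Sigma-\mathrm E\,\mathrm{Tr}(\Pi\Sigma)\ge\sum_{j>k}\lambda_j(\Sigma).$$
The left side is at most both $k\,\mathrm E\|X-\Sigma\|$ and $\sqrt k\,\mathrm E\|X-\Sigma\|_F$. These two bounds give the two terms of $\delta_m$ in (3.4). □

## 4. Main Results for $\widehat{\mathrm{cov}}_k$

Let $O$ be a Haar orthogonal matrix, independent of everything else, and put $M_O=OMO^T$.

**Theorem 4.1 (Optimal ensemble size for $\widehat{\mathrm{cov}}_k$).** *For every $M\neq0$, $k\le d$ and $m\ge1$,*
$$\mathcal E(M)\le C\Delta_m,\qquad\text{where}\quad\Delta_m=\sqrt{\frac d{km}}+\frac d{km}\Big(1+\frac{\log m}{k+r}\Big).$$
*If $k\le d/2$, then also $\mathrm E_O\,\mathcal E(M_O)\ge c\Delta_m$. For Gaussian $R$, this lower bound holds for $\mathcal E(M)$ itself.*

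For Gaussian entries, $\mathrm{cov}_k(M)$ equals $\Gamma(M)=k(k+1)M+k\mathrm{Tr}(M)I_d$. The next theorem applies to every ensemble that aims at this target: take $W_i=\sqrt{a_i}\,R_i^TR_i$, with arbitrary $k\times d$ matrices $R_i$ and weights $a_i\ge0$.

**Theorem 4.2 (Necessary size for arbitrary ensembles).** *Let $W_1,\dots,W_m$ be random symmetric matrices of rank at most $k$, with any joint law, independent of $O$. If*
$$\mathrm E\Big\|\sum_iW_iM_OW_i-\Gamma(M_O)\Big\|\le\tfrac12\|\Gamma(M)\|,$$
*then $m\ge c\,\frac dk\big(1+\frac{\log d}{k+r}\big)$, with an absolute constant $c$.*

The proofs use Lemmas 4.1 and 4.2, which follow them. By homogeneity we take $\|M\|=1$. Let $u$ be the image under $O$ of a fixed leading unit eigenvector of $M$, and let $a=(r-1)/(d-1)\le r/d$. For every fixed symmetric $W$, rotation invariance gives
$$\mathrm E[M_O\mid u]=(1-a)uu^T+aI_d,\qquad\mathrm E[uu^TWuu^T]=\frac{2W+\mathrm{Tr}(W)I_d}{d(d+2)}. \tag{4.1}$$

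**Proof of Theorem 4.1.** *The mean.* Here $H=A$. Expanding in rows gives $\Sigma=k(k-1)M+\sum_j\mathrm E[(\xi_j^TM\xi_j)\xi_j\xi_j^T]$, where
$$\mathrm E[(\xi_j^TM\xi_j)\xi_j\xi_j^T]=rI_d+2M+\mathrm{diag}\big((\mathrm ER_{ji}^4-3)M_{ii}\big)_{i\le d}. \tag{4.2}$$
This positive semi-definite matrix has norm at most $r+C$ and diagonal entries at least $r$. Therefore
$$k(k+r)/3\le\max\{k(k-1),kr\}\le\|\Sigma\|\le Ck(k+r). \tag{4.3}$$

*Upper bound.* By Lemma 4.1, we may apply Lemma 3.1 with $\alpha=C$ and $b=C(k+r)$. Take $\beta=C'(k+r+\log m)$ with $C'$ large. By (2.1),
$$|\gamma\mathbf 1_{\gamma>\beta}|_2\le|\gamma|_4\Pr\{\gamma>\beta\}^{1/4}\le Cb/m .$$
Now (3.2) and (4.3) give $\mathcal E(M)\le C\Delta_m$.

*Lower bound, first term.* Define $X$ and $\Sigma$ from $M_O$, so that $\Sigma$ is the mean over $R$ only. Let $D$ be the mean of $\|\widehat\Sigma-\Sigma\|$ over both $O$ and the projections.

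Put $W=R^TR$. Formula (4.2) for the identity matrix gives $\mathrm E[\|\xi_j\|^2\xi_j\xi_j^T]\succeq dI_d$. Hence $\mathrm EW^2\succeq kdI_d$ and $\mathrm E[W\,\mathrm{Tr}W]\succeq k^2dI_d$. By (4.1),
$$\mathrm E_O[\Sigma uu^T]=(1-a)\frac{\mathrm E[2W^2+W\,\mathrm{Tr}W]}{d(d+2)}+a\frac{\mathrm EW^2}d\succeq\frac{k\,((1-a)k+ad)}{d+2}I_d\succeq\frac{k\max\{k,r\}}{d+2}I_d .$$

Let $\zeta=\|(X-\Sigma)u\|$, and let $\Pi$ project onto the row space of $R$. We have $\mathrm E\|\Pi u\|^2\le k/d$ and $\mathrm{Tr}(I_d-\mathrm E\Pi)\ge d/2$. Since $\Pi X=X$,
$$|\zeta|_2\sqrt{k/d}\ge\mathrm E\langle(X-\Sigma)u,\Pi u\rangle=\mathrm{Tr}\big[(I_d-\mathrm E\Pi)\,\mathrm E_O[\Sigma uu^T]\big]\ge ck(k+r).$$
On the other hand, $\|Xu\|\le\|R\|\,\|RM_OR^T\|\,\|Ru\|$. Hölder's inequality, (2.2) and (4.3) then give $|\zeta|_4\le C(k+r)\sqrt{kd}$. Using $|\zeta|_1\ge|\zeta|_2^3/|\zeta|_4^2$ and (3.3), we obtain
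$$D\ge c(k+r)\sqrt{kd/m}. \tag{4.4}$$

*Lower bound, remaining terms.* Put $W_i=R_i^TR_i/\sqrt m$. Then $\mathrm E\,\mathrm{Tr}\sum W_i^2\ge kd^2$. The upper bound, applied to the identity matrix, gives $\mathrm E\|\sum W_i^2\|\le Ckd(1+d/m)$. Lemma 4.2 thus applies with $x=\min\{m,d\}$, and (3.3) yields
$$D\ge\frac{cd}m\big(k+r+\log\min\{m,d\}\big)-\frac{Ck(k+r)}m .$$
By (4.4), the subtracted term is at most $CD$. For $m>d$, (4.4) also gives $(d/m)\log(m/d)\le C\sqrt{d/m}\le CD$. Hence $D\ge c(d/m)(k+r+\log m)$. Together with (4.3) and (4.4), this proves the lower bound. For Gaussian $R$, $\mathcal E(M_O)$ does not depend on $O$. □

Theorem 4.1 gives (1.3) as follows. For sufficiency, use $(d/m)\log m\le(d/m)\log d+C\sqrt{d/m}$. For necessity, the first term of $\Delta_m$ forces $m\ge cd/(k\epsilon^2)$, and then $k+r+\log m\ge c(k+r+\log d)$.

**Proof of Theorem 4.2.** Write $\Phi=\sum W_iM_OW_i$ and $g=\|\Gamma(M)\|=k(k+1+r)$. The hypothesis gives $\mathrm E\|\Phi\|\le3g/2$ and $\mathrm E\,u^T\Phi u\ge g/2$.

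Since $\mathrm E_O\Phi=(r/d)\sum W_i^2$, the first inequality implies $\mathrm E\|\sum W_i^2\|\le Ck^2d$. By (4.1) and $(\mathrm{Tr}W_i)^2\le k\,\mathrm{Tr}W_i^2$,
$$\mathrm E\,u^T\Phi u\le\frac{k+2+r}{d^2}\,\mathrm E\,\mathrm{Tr}\sum W_i^2 .$$
The second inequality therefore implies $\mathrm E\,\mathrm{Tr}\sum W_i^2\ge kd^2/3$. The terms of $\Phi$ are positive semi-definite, so Lemma 4.2 with $x=d/k$ gives
$$\frac{3g}2\ge\frac{cd}m\big(k+r+\log(d/k)\big).$$
Since $\log k\le k/2$, the result follows. □

**Lemma 4.1.** *For $H=A$ and $\|M\|=1$, the hypotheses of Lemma 3.1 hold with $b=C(k+r)$ and $\alpha=C$.*

**Proof.** By (2.1) and (2.2), we can choose $b=C(k+r)\ge k$ with $|\gamma|_4\le b$ and $\Pr\{\gamma>b/2\}\le2e^{-k}$. Put $L=kb$ and $Z=\min\{v^TXv,L\}$. Since $v^TXv\le\gamma\|Rv\|^2$, condition (3.1) follows from (2.3).

Write $v^TXv=\|\sum_iz_i\|^2$ with $z_i=\langle\xi_i,v\rangle M^{1/2}\xi_i$. Fix $j$, and put $y=\sum_{i\ne j}z_i$ and $Z_j=\min\{\|y\|^2,L\}$. Then
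$$|Z-Z_j|\le2|\langle y,z_j\rangle|\,\mathbf 1_{\|y\|\le2\sqrt L}+\min\{\|z_j\|^2,L\}.$$
For $\|y\|\le2\sqrt L$, this follows by expanding the square. For larger $\|y\|$, we have $Z=Z_j=L$ unless $\|z_j\|^2>L$.

Given the other rows, the first term has $L^p$ norm at most $Cp\sqrt L\le Cpb$. The second is at most $b\langle\xi_j,v\rangle^2+L\mathbf 1\{\xi_j^TM\xi_j>b\}$. As $\xi_j^TM\xi_j\le\gamma$, its $L^p$ norm is at most $Cpb+2kbe^{-k/p}\le Cpb$. □

**Lemma 4.2.** *Let $\|M\|=1$, and let $W_1,\dots,W_m$ be random symmetric matrices of rank at most $k$, independent of $O$. Suppose that $\mathrm E\,\mathrm{Tr}\sum W_i^2\ge kd^2/3$ and $\mathrm E\|\sum W_i^2\|\le Ckd^2/x$ for some $x\ge1$. Then*
$$\mathrm E\max_i\|W_iM_OW_i\|\ge\frac{cd}m(k+r+\log x).$$

**Proof.** Condition on the $W_i$, and put
$$T=\mathrm{Tr}\sum W_i^2,\qquad V=\Big\|\sum W_i^2\Big\|,\qquad Q=\mathrm E_O\max_i\|W_iM_OW_i\| .$$
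We may assume $T>0$. Together, the $W_i$ have at most $km$ eigenpairs $(\mu,e)$ with $\mu\ne0$. Give each unit eigenvector $e$ the weight $\mu^2$, and call it heavy if $\mu^2\ge T/(2km)$. The heavy vectors carry total weight at least $T/2$.

Since $M_O\succeq uu^T$, we have $Q\ge\max_i\mathrm E_O\|W_iu\|^2\ge T/(md)$. Testing on a heavy vector gives
$$\max_i\|W_iM_OW_i\|\ge\frac T{2km}\,e^TM_Oe\ge\frac T{2km}\langle e,u\rangle^2 . \tag{4.5}$$
The first inequality in (4.5) yields $Q\ge Tr/(2kmd)$.

Choose a maximal set of heavy vectors with pairwise distances greater than $1$, and let $N$ be its size. Every heavy vector has inner product at least $1/2$ with a member of this set. Some member $z$ is matched in this way with total weight at least $T/(2N)$, so
$$V\ge z^T\Big(\sum W_i^2\Big)z\ge\frac T{8N}.$$
For a standard Gaussian vector $g$, Sudakov's minoration [8] gives $\mathrm E\max_z\langle z,g\rangle\ge c\sqrt{\log N}$ over this set. Hence $\mathrm E\max_z\langle z,u\rangle^2\ge c\log N/d$, and (4.5) gives $Q\ge cT\log N/(kmd)$.

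Finally, $\log N\ge\log x-x/N\ge\log x-8xV/T$. Combining the three bounds on $Q$,
$$Q\ge\frac c{kmd}\Big[T(k+r)+(T\log x-8xV)_+\Big].$$
By Jensen's inequality, $\mathrm EQ\ge c(d/m)[k+r+(\log x-C)_+]$, which implies the claim. □

## 5. Main Result for $\widehat{\mathrm{cov}}_k^-$

For discrete entries, $A$ can be singular with positive probability, and (1.1) is then undefined. We therefore allow a threshold $\eta\ge0$ and set
$$H=A^{-1}\ \text{ if }\lambda_{\min}(A)>\eta,\qquad H=0\ \text{ otherwise.}$$
Let $\mathcal E^-_\eta(M)=\mathrm E\|\widehat\Sigma-\Sigma\|/\|\Sigma\|$ for this $H$. When $A$ is almost surely invertible, $\mathcal E_0^-=\mathcal E^-$.

**Theorem 5.1 (Optimal ensemble size for $\widehat{\mathrm{cov}}_k^-$).** *There are constants $c_0,C_0$ with the following property. Let $\ell$ and $h$ be integers with $\ell\ge C_0\log(2k)$, $k+2\ell<\rho$ and $0\le h\le c_0\min\{k,\ell\}$. Define*
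$$\theta=\frac{k+\ell}\ell\cdot\frac{t_h+k\lambda_{h+1}}{t_{k+2\ell}},\qquad\eta_0=\frac{c_0\,\ell\,t_{k+2\ell}}{k+\ell}.$$
*Assume one of the following:*

1. *the entries have densities bounded by $K$, $\ell\ge C_0\log d$, and $0\le\eta\le\eta_0$;*
2. *$\ell\ge C_0\log d$ and $e^{-c_0\ell}\eta_0\le\eta\le\eta_0$;*
3. *$\eta=\eta_0$.*

*Then, for every $m\ge1$,*
$$c\,\theta^{-2}\delta_m\le\mathcal E_\eta^-(M)\le C\theta^2\delta_m . \tag{5.1}$$
*In particular, $m\ge C\theta^4d/(k\epsilon^2)$ is sufficient for error $\epsilon$, and $m\ge c\theta^{-4}d/(k\epsilon^2)$ is necessary.*

The $h$ largest eigenvalues do not enter the bound. Separating them from the tail of the spectrum is familiar from the analysis of minimum-norm interpolation [2]. The main step of the proof is the surrogate in Lemma 5.1 below, which is the value of a penalized interpolation problem.

Write $t=t_{k+2\ell}$ and $S=t_h+k\lambda_{h+1}$, so that $\eta_0=c_0S/\theta$ and $\theta\ge(k+\ell)/\ell$. Let $\mathcal H$ be the span of the first $h$ eigenvectors, and put $M'=MP_{\mathcal H^\perp}$. We take $c_0$ small and then $C_0$ large. In particular, $\ell\ge\max\{64,1/c_1\}$, $c_0\le\min\{1,c_3,c_2/8\}$ and $C_0\ge\max\{1,8/c_2\}$. By Lemma 2.3, the event $G=\{\lambda_{\min}(A)>\eta_0\}$ satisfies
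$$\Pr(G^c)\le e^{-c_2\ell}. \tag{5.2}$$

On $G$, the minimum-norm solution of $RM^{1/2}x=Rv$ is
$$x_*=M^{1/2}R^TA^{-1}Rv,\qquad\text{with}\quad\|x_*\|^2=v^TXv. \tag{5.3}$$

**Proof of Theorem 5.1.** *Absolute error.* Take $b=C/\eta_0\ge2/\eta_0$ and $\alpha=C\theta$. Lemma 5.1 supplies the surrogates required by Lemma 3.1. We show in each case that $|\gamma|_4\le b$ and
$$\mathrm E\|\widehat\Sigma-\Sigma\|\le C\theta\,bk\,\delta_m . \tag{5.4}$$

In case 1, Lemma 2.3 gives $|\gamma|_q\le b$ for $q=\ell/8\ge8$. Choose $\beta=bm^{2/q}$. Then
$$|\gamma\mathbf 1_{\gamma>\beta}|_2^2\le b^q\beta^{2-q}=\beta^2/m^2 .$$
If $m\le d^4$, then $\beta\le Cb$, because $\ell\ge\log d$. If $m>d^4$, then $\beta d/m\le bdm^{-3/4}\le bm^{-1/2}$. Either way, (3.2) gives (5.4).

In case 2, $\gamma\le1/\eta_0$ on $G$, and $\gamma\le1/\eta$ everywhere. By (5.2), $|\gamma|_4\le\eta_0^{-1}+\eta^{-1}e^{-c_2\ell/4}\le b$. Apply (3.2) once with $\beta=b$ and once with $\beta=b+1/\eta$. The better of the two bounds exceeds the right side of (5.4) by at most
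$$\frac{C\theta d}\eta\min\{e^{-c_2\ell/2},\,m^{-1}\}\le\frac{C\theta d\,e^{-c_2\ell/4}}{\eta\sqrt m}\le\frac{C\theta b\,d\,e^{-c_2\ell/8}}{\sqrt m}\le\frac{C\theta b}{\sqrt m}.$$
This is absorbed in (5.4).

In case 3, $\gamma\le b$ everywhere, and we take $\beta=b$.

*The mean.* For a unit vector $v$, we have $v^T\Sigma v\le\mathrm E[\gamma\|Rv\|^2]\le Ckb$. Thus
$$\|\Sigma\|\le Ck\theta/S. \tag{5.5}$$

Now let $v\perp\mathcal H$ be a unit vector, and let $D$ be the distance from $Rv$ to the subspace $R\mathcal H$. We claim that $\mathrm ED\ge c\sqrt k$. For $h=0$, this follows from $\mathrm ED^2=k$ and $\mathrm ED^4\le Ck^2$. For $h\ge1$, we have $k\ge1/c_0$ and $h+1\le2c_0k$. Then (2.3), applied to $\mathcal H+\mathbb Rv$, gives $D^2\ge k/2$ with probability at least $1/2$.

Since $\mathrm ED^2\le k$, Cauchy–Schwarz and (5.2) show that $\mathrm E[D\mathbf 1_G]\ge c\sqrt k$ as well, for large $C_0$. On $G$, the vector $Rv-RM'^{1/2}x_*$ lies in $R\mathcal H$, so $D^2\le\|RM'R^T\|\,v^TXv$. By Cauchy–Schwarz and (2.2),
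$$ck\le(\mathrm E[D\mathbf 1_G])^2\le CS\,v^T\Sigma v .$$
This holds on a subspace of dimension $d-h$, and hence
$$\lambda_{d-h}(\Sigma)\ge ck/S. \tag{5.6}$$

*Relative error.* The upper bound in (5.1) follows from (5.4), (5.6) and $b=C\theta/S$. For the lower bound, $d>k+2\ell$ and $h\le\ell$ give
$$d-h-k\ge\frac{d\ell}{k+2\ell}\ge\frac d{2\theta}.$$
By (5.6), $\sum_{j>k}\lambda_j(\Sigma)\ge cdk/(\theta S)$. Now apply (3.4) and (5.5). □

**Lemma 5.1.** *Let $L=2k/\eta_0$. For every unit vector $v$ there is a function $Z\in[0,L]$ of $R$ with row influence at most $C\theta/\eta_0$ such that, with probability at least $1-7e^{-ck/\theta}$, the event $G$ holds and $Z=v^TXv$.*

**Proof.** Note that $SL\le Ck\theta$ and $\lambda_{h+1}L\le C\theta$. With $\omega=C_1\sqrt\theta$ and $C_1$ large, define
$$F(x)=\|x\|^2+\frac{\big(\|v-M^{1/2}x\|-\omega\big)_+^2}{\lambda_{h+1}},\qquad Z=\min\Big\{L,\ \inf_{x:\ RM^{1/2}x=Rv}F(x)\Big\},$$
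where $\inf\emptyset=\infty$.

*Agreement with the quadratic form.* Consider the following four events: $G$; $\|Rv\|^2\le2k$; $\|RM'R^T\|\le CS$; and (2.3) on $\mathcal H$. By (2.1), (2.3) and (5.2), they all hold except with probability $7e^{-c\min\{k,\ell\}}\le7e^{-ck/\theta}$.

On their intersection, (5.3) gives $\|x_*\|^2\le L$. Write $v-M^{1/2}x_*=w'+y$, where $w'=v-M'^{1/2}x_*$ and $y\in\mathcal H$. Then
$$\|w'\|\le1+\sqrt{\lambda_{h+1}L}\le C\sqrt\theta,\qquad\|Rw'\|\le\sqrt{2k}+\sqrt{CSL}\le C\sqrt{k\theta}.$$
The constraint says that $Ry=-Rw'$, so (2.3) gives $\|y\|\le C\sqrt\theta$. For large $C_1$, the penalty therefore vanishes at $x_*$. Every feasible $x$ has $F(x)\ge\|x\|^2\ge\|x_*\|^2$, and so $Z=\|x_*\|^2=v^TXv$.

*Row influence.* Fix arbitrary values of all rows except $\xi_j$, and call the resulting matrix $R_{-j}$. Define $Z_j$ in the same way as $Z$, with $R_{-j}$ in place of $R$. Then $Z_j\le Z\le L$, so we may assume $Z_j<L$.

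The infimum defining $Z_j$ is then attained at some $x$ with $F(x)<L$. Put $w=v-M^{1/2}x$. The penalty ensures that
$$\|w\|\le\omega+\sqrt{\lambda_{h+1}L}\le C\sqrt\theta .$$

Let $V=\ker(R_{-j}M^{1/2})\cap\mathcal H^\perp$, which has codimension at most $k+\ell$. The function $\phi(w)=(\|w\|-\omega)_+^2$ is the squared distance to a ball. It is therefore differentiable and satisfies $\phi(w+y)\le\phi(w)+\langle\nabla\phi(w),y\rangle+\|y\|^2$. By optimality of $x$, we have $\nabla F(x)\perp V$. For $z\in V$, it follows that
$$F(x+z)\le F(x)+\|z\|^2+\frac{\|M^{1/2}z\|^2}{\lambda_{h+1}}\le F(x)+2\|z\|^2 .$$

Put $g=P_VM^{1/2}\xi_j$. When $g\ne0$, the choice $z=\langle\xi_j,w\rangle g/\|g\|^2$ makes $x+z$ satisfy all $k$ constraints. Hence
$$0\le Z-Z_j\le\frac{4\langle\xi_j,w\rangle^2}t+L\,\mathbf 1\{\|g\|^2<t/2\}.$$
Neither $w$ nor $V$ depends on $\xi_j$. By (2.2) and Lemma 2.2 with $n=1$, the $L^p$ norm of the right side over $\xi_j$ is at most
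$$\frac{Cp\theta}t+2Le^{-c_1\ell/p}\le Cp\Big(\frac\theta t+\frac L\ell\Big)\le\frac{Cp\theta}{\eta_0}.$$
The last step uses $t\ge\eta_0$ and $k/\ell\le\theta$. □

**Remark 5.1.** Case 3 has no condition linking the rank to $\log d$. For entries with bounded densities, the threshold also has little effect on the target. By Lemma 2.3, (5.2) and (5.6),
$$\|\mathrm{cov}_k^-(M)-\Sigma\|\le\sup_{\|v\|=1}\mathrm E\big[\|A^{-1}\|\,\|Rv\|^2\mathbf 1_{G^c}\big]\le C\theta e^{-c\ell}\,\|\mathrm{cov}_k^-(M)\| .$$

## 6. Examples

*Fixed $k$ and $\rho$.* Let $R$ be Gaussian and $M=\mathrm{diag}(I_\rho,0)$, and let $p_i$ be the first column of $R_i$. Then $\|\widehat{\mathrm{cov}}_k(M)\|\ge m^{-1}\max_i\|R_i^Tp_i\|^2$. Conditioning on the $p_i$ gives
$$\mathrm E\|\widehat{\mathrm{cov}}_k(M)\|\ge\frac{d-1}m\,\mathrm E\max_i\|p_i\|^2\ge\frac{cd\log m}m .$$
Meanwhile $\|\mathrm{cov}_k(M)\|=k(k+1+\rho)$. With $m$ proportional to $d$, the relative error diverges, contrary to [6, Theorem 4.1].

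The difficulty lies in the proof of Lemma 4.1 of [6], which treats $\|p\|z$ as log-concave for independent standard Gaussian vectors $p\in\mathbb R^k$ and $z\in\mathbb R^n$. Inequality (4.12) there would make $\Pr\{\|p\|^2\|z\|^2\ge Ckn\}$ tend to zero as $n\to\infty$. Its limit is in fact $\Pr\{\|p\|^2\ge Ck\}>0$.

*Bounded condition number.* Suppose that $\rho-k\ge C\log d$. Taking $h=0$ and $\ell=\lfloor(\rho-k)/4\rfloor$ in Theorem 5.1 gives
$$\theta\le32\,\kappa\,\rho^2/(\rho-k)^2 .$$
For fixed $k$, this rank condition follows from the one in [6, Theorem 5.1] with $a$ large enough. That theorem therefore extends to all sub-Gaussian entries with bounded densities, with $\epsilon^{-2}$ in place of $\epsilon^{-2-s}$. For $k=\lfloor\rho/2\rfloor$, the size needed has order $d/(\rho\epsilon^2)$. By case 2, the same order holds for random signs with a threshold.

*Spikes and power laws.* Suppose that $C\log d\le k\le\rho/4$, and take $\ell=k$ and $h=\lfloor c_0k\rfloor$. Since $t_h\le t_{3k}+3k\lambda_{h+1}$ and $t_{3k}\ge k\lambda_{4k}$,
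$$\theta\le2+8\lambda_{h+1}/\lambda_{4k}.$$
If $\lambda_j=j^{-s}$ for $h<j\le\rho$, then $\theta\le2+8(4/c_0)^s$, however large the first $h$ eigenvalues are. The optimal size is again of order $d/(k\epsilon^2)$, although $\kappa$ is unbounded.

## 7. Conclusions and future work

For the covariance approximator, we have determined the Monte Carlo error up to constants for every spectrum and all projections with independent sub-Gaussian entries and $k\le d/2$. At constant accuracy, independent projections are optimal among all ensembles chosen without knowledge of the eigenvectors. For the inverse approximator, the order $d/(k\epsilon^2)$ holds across sub-Gaussian laws whenever $\theta$ is bounded.

The dependence on $\theta$ in (5.1) remains open. It matters when $k$ is very close to $\rho$, or when the spectrum drops sharply near index $k$. It would also be useful to treat very sparse and heavy-tailed projections, for which $K$ is large or infinite.
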